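# Simplifying Inference for Fair Treatment Effects: An Elementary Proof of Double Robustness and Asymptotic Normality in Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) estimate heterogeneous treatment effects from right-censored data by solving a quadratic program with estimated fairness constraints. Their main theorem gives a doubly robust rate and a normal limit for the solution. Earlier proofs of such results rely on the sensitivity theory of parametric optimization. We give a short proof whose only optimization tool is the Karush–Kuhn–Tucker (KKT) characterization of a minimizer. One identity bounds the multipliers. Once their signs are fixed, one linear system gives both the rate and the limit law. The printed theorem fails in some degenerate cases, so we state the provisos it needs and show that none can be deleted. The trade-off between fairness and survival value follows as a corollary.

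## 1 Introduction

### 1.1 Background

A fair estimate of a treatment effect can be obtained by least squares, with bounds on the disparities between groups. Both the loss and the feasible set are then estimated. The errors in their coefficients are easy to control. The difficulty is to transfer that control to the minimizer, because the binding constraints can change from sample to sample and can be linearly dependent. This transfer is the substance of Theorem 3.1 of Wang et al. (2025), which we reprove.

### 1.2 Related Works

Wang et al. (2025) obtain their rate from a Lipschitz stability theorem for nonlinear programs (Still, 2018, Theorem 6.4). They infer normality of the minimizer from normality of the coefficients, without deriving the expansion that connects them. The closest earlier result is the uncensored version in Kim and Zubizarreta (2023, Theorem 3.2), which is deduced from two general theorems of Kim et al. (2022), one for the rate and one for the limit law. The latter follows Shapiro (1993) and uses an auxiliary parametric program and an implicit function theorem for solution mappings. Kim (2025) handles estimated linear constraints through local regularity of the KKT system.

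The underlying deterministic facts are classical. See Daniel (1973), Robinson (1982) and Hager and Gowda (1999) for Lipschitz-type bounds, and Fiacco (1976) for differentiability. Our ingredients also have precedents. Gauvin (1977) ties bounded multipliers to constraint regularity, and reduction to finitely many active patterns underlies Robinson (1981). Our null-vector computation is the textbook one for KKT matrices (Nocedal and Wright, 2006, Chapter 16). Our rank condition is the one that governs continuity of generalized inverses (Stewart, 1969). The statistical step is the usual cross-fitting argument (Chernozhukov et al., 2018), and the margin inequalities are due to Audibert and Tsybakov (2007). We invoke none of these results and prove what we need.

### 1.3 Contributions

Our contribution is a shorter route to the theorem.

1. A single elementary argument (Lemma C.1) gives both the rate and the linear expansion. It uses no stability theorem, polyhedral error bound, auxiliary program or implicit function theorem, and it needs no separate proof of consistency.

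2. The rate allows dependent active constraints, non-unique multipliers and failure of strict complementarity. Both conclusions cover exact fairness, where a tolerance is zero.

3. We identify the provisos missing from the printed statement and give a counterexample for each.

## 2 Methodology

### 2.1 Motivating Example

Let the treatment $A$ and the sensitive attribute $S$ be fair coins, and let $X$ be uniform on $[-1,1]$, all independent. Let the survival time be $T=2+AX$, with no censoring and known nuisance functions. Fit the effect by $\beta X$ under exact demographic parity.

The two groups have the same mean of $X$, so the population constraint is vacuous and $\beta^*=1$. Their sample means differ almost surely, so the sample constraint forces $\widehat\beta=0$. Every printed hypothesis of Theorem 3.1(i) of Wang et al. (2025) holds, yet $\widehat\beta$ is inconsistent.

In this example the sample Lagrange multiplier diverges. Our proof shows that this is the only obstacle to transferring the rate.

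### 2.2 Problem Setup

We use the model of Wang et al. (2025). The observations $Z_1,\dots,Z_n$ are i.i.d., with covariates $W=(X,S)$ in a compact set and treatment $A\in\{0,1\}$. The survival time $T$ and its imputed version $\widetilde T$ lie in $[0,e]$. As in their analysis, the imputation rule is treated as fixed. Put
$$
\pi_a=\mathbb P(A=a\mid W),\qquad \mu_a=\mathbb E(T\mid W,A=a),\qquad \widetilde\mu_a=\mathbb E(\widetilde T\mid W,A=a).
$$
Under consistency, no unmeasured confounding and positivity, the conditional treatment effect is $\tau=\mu_1-\mu_0$. Write $\widetilde\tau=\widetilde\mu_1-\widetilde\mu_0$ and $\epsilon=\tau-\widetilde\tau$.

We use $\|\cdot\|$ for Euclidean norms and $\|\cdot\|_{q,\mathbb P}$ for $L_q(\mathbb P)$ norms. The symbols $\mathbb P_nf$ and $\mathbb Pf$ denote the sample mean and the integral over a new observation.

### 2.3 Framework

Let $\boldsymbol b(W)\in\mathbb R^k$ be a bounded basis, for example any continuous one. Let $\mathrm{UF}_1,\dots,\mathrm{UF}_m$ be unfairness measures with tolerances $\delta_j\ge0$. Define $\theta=(Q,c,L)$ by
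$$
Q=\mathbb E[\boldsymbol b\boldsymbol b^\top],\qquad c=\mathbb E[(\widetilde\tau+\epsilon)\boldsymbol b],\qquad \text{row } j \text{ of } L=\mathbb E[\mathrm{UF}_j\,\boldsymbol b^\top].
$$
After expanding the squared loss, the target $\beta^*=\beta(\theta)$ is the solution of
$$
\min_{\beta\in\mathbb R^k}\ \tfrac12\beta^\top Q\beta-c^\top\beta\quad\text{s.t.}\quad |(L\beta)_j|\le\delta_j,\quad j=1,\dots,m.\tag{P}
$$
Since $0$ is feasible, a unique solution exists whenever $Q$ is positive definite. For an index set $I$, let $L_I$ consist of the corresponding rows of $L$. The exact constraints and the active constraints are indexed by
$$
\mathcal E=\{j:\delta_j=0\}\ \subseteq\ J=\{j:|(L\beta^*)_j|=\delta_j\}.
$$

### 2.4 Estimation

Split the sample into a fixed number of folds, using labels $B_i$ drawn independently of the data. Let $\widehat\eta_{-v}=(\widehat\pi_a,\widehat\mu_a)_{a=0,1}$ estimate $(\pi_a,\widetilde\mu_a)_{a=0,1}$ from the data outside fold $v$. Set
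$$
\varphi_a(\widehat\eta)=\frac{\mathbb 1\{A=a\}}{\widehat\pi_a}(\widetilde T-\widehat\mu_a)+\widehat\mu_a,\qquad
\psi(\widehat\eta)=\{\varphi_1(\widehat\eta)-\varphi_0(\widehat\eta)+\epsilon\}\boldsymbol b .
$$
The estimator is $\widehat\beta=\beta(\widehat\theta)$, where
$$
\widehat Q=\mathbb P_n[\boldsymbol b\boldsymbol b^\top],\qquad \widehat c=\mathbb P_n\psi(\widehat\eta_{-B}),\qquad \text{row } j\text{ of }\widehat L=\mathbb P_n[\widehat{\mathrm{UF}}_j\,\boldsymbol b^\top].
$$
This is the program $(\widehat{\mathrm P})$ of Wang et al. (2025), including its term in $\epsilon$. Conditions on the nuisance estimators apply to every fold, and
$$
r_n=\max_a\|\widehat\pi_a-\pi_a\|_{2,\mathbb P}\,\|\widehat\mu_a-\widetilde\mu_a\|_{2,\mathbb P}
$$
is also maximized over the folds.

## 3 Theoretical Properties

### 3.1 Inference for $\widehat\beta$

The assumptions of Wang et al. (2025) are as follows.

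- **(A1)** $Q$ is positive definite.
- **(A2)** $\kappa\le\widehat\pi_a\le1-\kappa$ almost surely, for a constant $\kappa>0$.
- **(A3)** $\|\widehat\pi_a-\pi_a\|_{2,\mathbb P}=o_{\mathbb P}(1)$ or $\|\widehat\mu_a-\widetilde\mu_a\|_{2,\mathbb P}=o_{\mathbb P}(1)$.
- **(A4)** $r_n=o_{\mathbb P}(n^{-1/2})$.
- **(A5)** $\widehat L-L=O_{\mathbb P}(n^{-1/2})$.
- **(A6)** The rows of $\sqrt n(\widehat L-L)$ have centered normal limits.

Read literally, these do not imply the printed conclusions. We add three provisos, the last for the normal limit only. Appendix B shows that the theorem is false if any one is deleted.

- **(R1)** $\operatorname{rank}\widehat L_{\mathcal E}=\operatorname{rank}L_{\mathcal E}$ with probability tending to one.
- **(R2)** $\|\widehat\mu_a\|_{2,\mathbb P}=O_{\mathbb P}(1)$.
- **(R3)** There is a nonrandom $\bar\eta\in L_2(\mathbb P)$ with $\|\widehat\eta_{-v}-\bar\eta\|_{2,\mathbb P}=o_{\mathbb P}(1)$. The normality in (A6) holds jointly over the rows and with $\sqrt n(\mathbb P_n-\mathbb P)(\boldsymbol b\boldsymbol b^\top,\psi(\bar\eta))$.

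Condition (R1) is vacuous when all tolerances are positive. It follows from (A5) when $L_{\mathcal E}$ has independent rows, and in particular under LICQ. Condition (R2) holds whenever the fitted survival times lie in $[0,e]$. Condition (R3) allows a misspecified nuisance model. Its second part follows from the central limit theorem whenever $\widehat L$ is asymptotically linear. This includes demographic parity and conditional statistical parity, where $\widehat L$ is a smooth function of sample means.

Appendix A recalls the linear independence constraint qualification (LICQ), strict complementarity (SC) and the multiplier $\lambda^*$. For an index set $I$ and a perturbation $\Delta=(\Delta_Q,\Delta_c,\Delta_L)$, define
$$
N_I=\begin{pmatrix}Q&L_I^\top\\ L_I&0\end{pmatrix},\qquad
D(\Delta)=\begin{pmatrix}\mathrm{Id}_k&0\end{pmatrix}N_J^{-1}
\begin{pmatrix}\Delta_c-\Delta_Q\beta^*-\Delta_L^\top\lambda^*\\ -(\Delta_L\beta^*)_J\end{pmatrix},
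$$
with $N_\emptyset=Q$. The linear map $D$ is used only under LICQ, and the proof shows that $N_J$ is then invertible.

**Theorem 3.1.** *Assume (A1)–(A3), (A5), (R1) and (R2).*

*(i) We have*
$$
\|\widehat\beta-\beta^*\|=O_{\mathbb P}(r_n+n^{-1/2}).
$$
*In particular, $\|\widehat\beta-\beta^*\|=O_{\mathbb P}(n^{-1/2})$ under (A4).*

*(ii) If (A4), LICQ and SC hold, then*
$$
\widehat\beta-\beta^*=D(\widehat\theta-\theta)+o_{\mathbb P}(n^{-1/2}).
$$
*If (A6) and (R3) also hold, then $\sqrt n(\widehat\theta-\theta)$ has a centered normal limit $G$, and*
$$
\sqrt n(\widehat\beta-\beta^*)\xrightarrow{d}N\big(0,\operatorname{Cov}D(G)\big).
$$

The proof, in Appendix C, subtracts the population KKT equations from the sample ones. This gives a linear system with matrix $N_I$. That matrix can be singular, but its null vectors move only the multipliers, so the system always determines $\widehat\beta-\beta^*$. LICQ and SC serve only to identify $I$ and the limiting multiplier.

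### 3.2 Trade-off between Fairness and Survival Value

For a policy $g$, let $\mathcal V(g)=\mathbb P(\mu_0+\tau g)$ and $\widetilde{\mathcal V}(g)=\mathbb P(\widetilde\mu_0+\widetilde\tau g)$. Put $g^*=\mathbb 1\{\tau>0\}$ and $\widehat g=\mathbb 1\{\widehat\beta^\top\boldsymbol b>0\}$. Theorem 3.3 of Wang et al. (2025) compares these policies through four terms.

- **Approximation.** $a_q=\|\widetilde\beta^\top\boldsymbol b-\widetilde\tau\|_{q,\mathbb P}$, where $\widetilde\beta=Q^{-1}c$.
- **Imputation.** $\bar\epsilon=\sum_a\|\mu_a-\widetilde\mu_a\|_{1,\mathbb P}$. The error is measured in each arm, as in their proof, because a common shift changes $\widetilde{\mathcal V}$ but not $\widetilde\tau$.
- **Estimation.** $T_{1,n}=\|\widehat\beta-\beta^*\|$.
- **Fairness.** $T_2=\|\sum_j|\lambda_j|^{1/2}\mathrm{UF}_j\|_{2,\mathbb P}\|\boldsymbol b\|_{2,\mathbb P}$, for square-integrable $\mathrm{UF}_j$.

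To prevent redundant constraints from cancelling in $T_2$, we take a multiplier $\lambda$ of (P) supported on independent rows of $L$. One exists by Carathéodory's theorem for cones.

**Corollary 3.2.** *Assume the hypotheses of Theorem 3.1(i), so that $T_{1,n}=O_{\mathbb P}(r_n+n^{-1/2})$. Assume also that $\mathbb P(|\widetilde\tau|\le t)\lesssim t^\alpha$ for some $\alpha>0$ and all $t\ge0$. Let $\gamma=q(1+\alpha)/(q+\alpha)$ for $1\le q<\infty$, and $\gamma=1+\alpha$ for $q=\infty$.*

*(i) We have $|\mathcal V(g^*)-\widetilde{\mathcal V}(\widehat g)|\lesssim\bar\epsilon+a_q^\gamma+T_{1,n}^\gamma+T_2^\gamma$.*

*(ii) If $\tau\in\operatorname{span}(\boldsymbol b)$, as in Section 2.3 of Wang et al. (2025), then $\mathbb P(g^*\ne\widehat g)\lesssim a_\infty^\alpha+T_{1,n}^\alpha+T_2^\alpha$.*

## 4 Conclusion

The rate and the normal limit of the fair estimator both come from one subtraction of KKT equations. The fairness constraints are centered at zero, which bounds the multipliers, and they are finite in number, which lets us fix the multipliers' signs. The optimization step does not depend on how the coefficients are estimated, so it applies unchanged to other corrections for censoring.

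# Appendix

## A Regularity Assumptions and Definitions

For a convex quadratic program with linear constraints, the KKT conditions are necessary and sufficient without any constraint qualification (Nocedal and Wright, 2006, Section 16.4). For (P) they say that $\beta$ is optimal if and only if some $\lambda\in\mathbb R^m$ satisfies
$$
Q\beta+L^\top\lambda=c,\qquad |(L\beta)_j|\le\delta_j,\qquad \lambda_j(L\beta)_j=\delta_j|\lambda_j|\quad\text{for all }j.\tag{1}
$$
Here $\lambda_j$ is the multiplier of the $j$th upper bound minus that of the $j$th lower bound. Every multiplier at $\beta^*$ vanishes outside $J$.

**Definition A.1 (LICQ).** The rows of $L_J$ are linearly independent. The first equation in (1) then determines the multiplier uniquely, and we call it $\lambda^*$.

**Definition A.2 (SC).** We have $\lambda_j^*\ne0$ for every $j\in J\setminus\mathcal E$.

For positive tolerances these are the usual conditions, as used by Wang et al. (2025). We count a zero tolerance as one equality. This widens the theorem, since two opposite active inequalities could never satisfy LICQ.

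## B Discussion of (R1)–(R3)

This appendix is not used in the proofs. Section 2.1 shows that (R1) cannot be deleted. For the other provisos, take $A,S,X$ as there, with no censoring, $e=4$, $T=2+A\tau$ and $\widehat\pi_a=\pi_a=1/2$. Then $r_n=0$, and both examples below satisfy (A1)–(A6), LICQ and SC.

**The nuisance estimates.** Let $\boldsymbol b=1$ and $\tau=0$, and impose demographic parity with $\delta_1=1$. Then $L=\widehat L=0$ and $\beta^*=0$. With $\widehat\mu_0=2$ and $\widehat\mu_1=2+t_n$,
$$
\widehat\beta=t_n\,\mathbb P_n(1-2A).
$$
If $t_n=\sqrt n$, then $\widehat\beta$ is inconsistent, so (R2) cannot be deleted. If $t_n$ alternates between $1$ and $2$, then $\sqrt n\,\widehat\beta$ has two different subsequential limit laws. So the first part of (R3) cannot be deleted.

**Joint normality.** Let $\boldsymbol b=(S,1-S)^\top$, $\tau=1$, $\mathrm{UF}_j=2b_j$ and $\delta_1=\delta_2=1/2$, with exact nuisance functions. Then $L=\mathrm{Id}_2$, $\beta_j^*=1/2$ and $\lambda_j^*=1/4$. Put
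$$
\xi_1=\sqrt3\,\mathbb P_nX,\qquad \xi_2=(2A_1-1)\xi_1,\qquad \widehat{\mathrm{UF}}_j=(1+\xi_j)\,b_j/\mathbb P_nb_j.
$$
Each row of $\widehat L=\operatorname{diag}(1+\xi_j)$ satisfies (A6). With probability tending to one, $\widehat\beta_j=1/\{2(1+\xi_j)\}$. Hence $\sqrt n(\widehat\beta-\beta^*)$ converges in law to $-\frac12(H,RH)$, where $H$ is standard normal and $R$ is an independent random sign. The sum of these coordinates has an atom of mass $1/2$, so the limit is not normal. Thus normality of each row separately is not enough.

## C Proofs

**Lemma C.1.** *Assume (A1) and that $L_{\mathcal E}$ has independent rows. Let $\Delta\to0$ with $\Delta_Q$ symmetric. Then*
$$
\beta(\theta+\Delta)-\beta^*=O(\|\Delta\|).
$$
*Under LICQ and SC, $\beta(\theta+\Delta)-\beta^*=D(\Delta)+o(\|\Delta\|)$.*

*Proof.* It suffices to show that every sequence $\theta_n=(Q_n,c_n,L_n)\to\theta$ has a subsequence along which the claims hold. Write $\Delta=\theta_n-\theta$, and let $(\beta_n,\lambda_n)$ satisfy (1) for $\theta_n$.

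*Step 1: bound the multipliers.* Multiplying the first equation of (1) by $\beta_n^\top$ gives
$$
\beta_n^\top Q_n\beta_n+\sum_j\delta_j|\lambda_{n,j}|=c_n^\top\beta_n .
$$
Since $Q_n\to Q\succ0$, this bounds $\beta_n$, and then bounds $\lambda_{n,j}$ for $j\notin\mathcal E$. The first equation of (1) now bounds $L_{n,\mathcal E}^\top\lambda_{n,\mathcal E}$. This bounds $\lambda_{n,\mathcal E}$, because $L_{n,\mathcal E}$ tends to a matrix with independent rows.

Pass to a subsequence along which $(\beta_n,\lambda_n)$ converges and $\operatorname{sign}(\lambda_n)\in\{-1,0,1\}^m$ is a constant vector $s$. The limit satisfies (1) for $\theta$, so it equals $(\beta^*,\lambda)$ for some multiplier $\lambda$.

*Step 2: subtract.* Let $I=\mathcal E\cup\{j:s_j\ne0\}$. Both $\lambda_n$ and $\lambda$ vanish outside $I$. For $j\in I$, the number $(L_n\beta_n)_j=s_j\delta_j$ does not depend on $n$, so it equals its limit $(L\beta^*)_j$. Thus $I\subseteq J$, and subtracting the equations for $\theta$ from those for $\theta_n$ gives
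$$
N_I\begin{pmatrix}\beta_n-\beta^*\\ (\lambda_n-\lambda)_I\end{pmatrix}
=\begin{pmatrix}\Delta_c-\Delta_Q\beta_n-\Delta_L^\top\lambda_n\\ -(\Delta_L\beta_n)_I\end{pmatrix}.\tag{2}
$$

*Step 3: solve.* If $(h,\nu)$ is a null vector of $N_I$, then $h^\top Qh=-\nu^\top L_Ih=0$, so $h=0$. Hence $(\mathrm{Id}_k\ \ 0)=MN_I$ for some fixed matrix $M$. The right side of (2) is $O(\|\Delta\|)$ by Step 1, so multiplying (2) by $M$ proves the first claim.

Under LICQ we have $\lambda=\lambda^*$, and SC then forces $I=J$. A null vector $(0,\nu)$ of $N_J$ has $L_J^\top\nu=0$ and hence $\nu=0$, so $N_J$ is invertible. Replacing $(\beta_n,\lambda_n)$ by its limit on the right side of (2) costs $o(\|\Delta\|)$. This proves the second claim. ∎

**Lemma C.2.** *Under (A2) and (R2), $\widehat c-c=O_{\mathbb P}(r_n+n^{-1/2})$. If (A4) and the first part of (R3) also hold, then*
$$
\widehat c-c=(\mathbb P_n-\mathbb P)\psi(\bar\eta)+o_{\mathbb P}(n^{-1/2}).
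$$

*Proof.* With $\widehat\eta$ held fixed,
$$
\mathbb E[\varphi_a(\widehat\eta)\mid W]-\widetilde\mu_a=(\widehat\pi_a-\pi_a)(\widehat\mu_a-\widetilde\mu_a)/\widehat\pi_a .
$$
By (A2), boundedness of $\boldsymbol b$ and Cauchy–Schwarz, $\|\mathbb P\psi(\widehat\eta_{-v})-c\|\lesssim r_n$. Therefore
$$
\widehat c-c=\sum_vU_v\psi(\widehat\eta_{-v})+O(r_n),\qquad\text{where}\quad U_vf=\frac1n\sum_{i:B_i=v}\{f(Z_i)-\mathbb Pf\}.
$$
Condition on the labels and on the data outside fold $v$. For any $f$ determined by them, $U_vf$ has conditional second moment at most $\|f\|_{2,\mathbb P}^2/n$. By (A2) and (R2), $\|\psi(\widehat\eta_{-v})\|_{2,\mathbb P}=O_{\mathbb P}(1)$, so Chebyshev's inequality gives the first claim.

For the second claim, apply the same bound to $f=\psi(\widehat\eta_{-v})-\psi(\bar\eta)$. Its norm is $o_{\mathbb P}(1)$, because
$$
|\varphi_a(\widehat\eta)-\varphi_a(\bar\eta)|\lesssim|\widehat\mu_a-\bar\mu_a|+|\widehat\pi_a-\bar\pi_a|\,|\widetilde T-\bar\mu_a| .
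$$
In the last product, the first factor is bounded and is $o_{\mathbb P}(1)$ in $L_2$. The second is a fixed $L_2$ function, and truncating it shows that the product is $o_{\mathbb P}(1)$ in $L_2$. Finally, $\sum_vU_v=\mathbb P_n-\mathbb P$, and $r_n=o_{\mathbb P}(n^{-1/2})$ by (A4). ∎

**Proof of Theorem 3.1.** Choose rows of $L_{\mathcal E}$ that form a basis of its row space. By (A5) and (R1), the same rows of $\widehat L_{\mathcal E}$ form a basis of its row space with probability tending to one. Deleting the other exact constraints then changes neither program, so we may assume that $L_{\mathcal E}$ has independent rows. Under LICQ nothing is deleted.

The central limit theorem for $\widehat Q$, Lemma C.2 and (A5) give
$$
\widehat\theta-\theta=O_{\mathbb P}(r_n+n^{-1/2}).
$$
This is $o_{\mathbb P}(1)$ by (A2), (A3) and (R2). Lemma C.1 with $\Delta=\widehat\theta-\theta$ now gives (i) and the expansion in (ii). Under (A6) and (R3), the second part of Lemma C.2 shows that $\sqrt n(\widehat\theta-\theta)$ has a centered normal limit $G$. Since $D$ is linear, Slutsky's lemma completes the proof. ∎

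**Proof of Corollary 3.2.** Let $d=\widetilde\beta-\beta^*$. By (1), $Qd=L^\top\lambda$ and $\lambda^\top L\beta^*\ge0$. Hence
$$
d^\top Qd\le\lambda^\top L\widetilde\beta\lesssim\sum_j|\lambda_j|\lesssim T_2^2 .
$$
The last step holds because the $\mathrm{UF}_j$ with $\lambda_j\neq0$ are linearly independent in $L_2(\mathbb P)$, since the corresponding rows of $L$ are. There are finitely many possible supports, so the constant does not depend on the tolerances. As $\boldsymbol b$ is bounded,
$$
\|\widehat\beta^\top\boldsymbol b-\widetilde\tau\|_{q,\mathbb P}\lesssim a_q+T_{1,n}+T_2.\tag{3}
$$

For a function $f$ of $W$, put $g_f=\mathbb 1\{f>0\}$ and $\rho=|f-\widetilde\tau|$, and let $\widetilde g=g_{\widetilde\tau}$. Wherever $g_f\ne\widetilde g$, we have $|\widetilde\tau|\le\rho$. The margin condition gives
$$
\mathbb P(g_f\ne\widetilde g)\lesssim\|\rho\|_{\infty,\mathbb P}^\alpha,\qquad
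0\le\widetilde{\mathcal V}(\widetilde g)-\widetilde{\mathcal V}(g_f)\le\mathbb P\big[|\widetilde\tau|\mathbb 1\{|\widetilde\tau|\le\rho\}\big]\lesssim\|\rho\|_{q,\mathbb P}^\gamma.\tag{4}
$$
The last inequality is immediate if $q=\infty$ or $\rho=0$ almost surely. Otherwise, bound the integrand by $t\,\mathbb 1\{|\widetilde\tau|\le t\}+\rho^qt^{1-q}$ and take $t=\|\rho\|_{q,\mathbb P}^{q/(q+\alpha)}$.

The functionals $\mathcal V$ and $\widetilde{\mathcal V}$ differ by at most $\bar\epsilon$ at every policy. The same is therefore true of their maxima $\mathcal V(g^*)$ and $\widetilde{\mathcal V}(\widetilde g)$. Part (i) now follows from (3) and (4) with $f=\widehat\beta^\top\boldsymbol b$.

If $\tau\in\operatorname{span}(\boldsymbol b)$, then $\tau=\widetilde\beta^\top\boldsymbol b$. Add the first inequality of (4) for $f=\widetilde\beta^\top\boldsymbol b$ and for $f=\widehat\beta^\top\boldsymbol b$, and use (3), to obtain (ii). ∎
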